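\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{times}
\usepackage{latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\begin{center}
\textbf{{\Large A short proof of the Plotkin bound for codes \\[1mm] for a non-symmetric ternary channel}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
In \cite{BG,BGR}, Bitouz\'e, Graell i Amat and Rosnes investigated a channel that models memory cells with three levels, and expressed the number of errors that a code corrects in terms of its minimum $d_1$-distance. Tolhuizen \cite{Tol} then bounded the largest size $T(n,d)$ of a code with length $n$ and minimum distance at least $d$. His Plotkin bound \cite[Thm.~2]{Tol} states that $T(n,d)\leq d/(d-n)$ for $d>n$, that only binary codes meeting the binary Plotkin bound attain equality, and that
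\begin{equation}\label{eq:old}
T(d,d)\leq 2d+\frac12+\sqrt{2d+\frac14}\; .
\end{equation}

This note gives a simpler proof of all three statements. It consists of expanding two squared norms, and it relies on no earlier result. It also sharpens (\ref{eq:old}) to $T(d,d)\leq 2d+1$, where equality holds precisely if there is a Hadamard matrix of order $d$.

Treating words as Euclidean vectors is a standard way to prove the Plotkin bound in Hamming space, see for example \cite{Rudra}. The geometric fact behind the case $d=n$ is due to Rankin \cite{Rankin}: at most $2n$ non-zero vectors in $\mathbb{R}^n$ can have pairwise non-positive inner products. A proof by Perron--Frobenius theory is given in \cite{NP}. We prove the instance that we need directly, by imitating the usual proof of Bessel's inequality. Our contribution is the observation that this geometry applies to the $d_1$-distance with the ternary words left as they are, in dimension $n$.

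The notation follows \cite{Tol}. Throughout, $n$ and $d$ are positive integers and $Q=\{-1,0,1\}$. For $\x,\y\in Q^n$, we write
\[ d_1(\x,\y)=\sum_{i=1}^n|x_i-y_i|, \qquad \ip{\x}{\y}=\sum_{i=1}^n x_iy_i . \]
An $(n,d)$-code is a non-empty subset of $Q^n$ whose distinct words are at $d_1$-distance at least $d$, and $T(n,d)$ is the largest size of such a code. The number $w(\x)$ of non-zero entries of $\x\in Q^n$ equals its squared Euclidean norm $\|\x\|^2$. The Hamming distance is written as $d_{\rm H}$. The binary Plotkin bound \cite[Sec.~2.2]{McWSl} is the upper bound $2h/(2h-n)$ on the size of a binary code of length $n$ and minimum Hamming distance $h>n/2$.

\section{A bound on inner products}
The following proposition is all that we need to know about the $d_1$-distance.
\begin{prop}\label{prop:ip}
All $\x,\y\in Q^n$ satisfy $\ip{\x}{\y}\leq n-d_1(\x,\y)$, with equality if $\x$ and $\y$ have no zero in a common position.
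\end{prop}
{\bf Proof.}
For $a,b\in Q$, we have $ab=1-|a-b|$, except if $a=b=0$, when the left-hand side is the smaller one. Now sum over the $n$ positions. $\;\;\;\Box$

\section{Plotkin bound}
\begin{theo}\label{th:Plotkin}
If $d>n$, then $T(n,d)\leq \frac{d}{d-n}$. An $(n,d)$-code of size $\frac{d}{d-n}$ lies in $\{-1,1\}^n$, has minimum Hamming distance $d/2$, and meets the binary Plotkin bound. \\
If $d=n$, then $T(n,d)\leq 2n+1$.
\end{theo}
{\bf Proof.}
Let $C$ be an $(n,d)$-code with $M$ words. By Proposition~\ref{prop:ip}, distinct words of $C$ have inner product at most $n-d$.

Let $d>n$. Expanding the square gives
\[ 0\leq \Big\|\sum_{\x\in C}\x\Big\|^2\leq Mn+M(M-1)(n-d)=M\big(d-M(d-n)\big), \]
so $M\leq d/(d-n)$. In case of equality, $M>1$, every word has $\|\x\|^2=n$, and distinct words have $\ip{\x}{\y}=n-d$. Thus $C\subseteq\{-1,1\}^n$, where $\ip{\x}{\y}=n-2d_{\rm H}(\x,\y)$. Distinct words are therefore at Hamming distance $h=d/2$, and $M=2h/(2h-n)$.

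Let $d=n$. For a position $i$ and a sign $s=\pm1$, put
\[ \lambda_{i,s}=\sum_{\x\in C:\,x_i=s}\frac{1}{w(\x)}, \qquad
   {\bf u}=\sum_{\x\in C:\,x_i=s}\frac{\x}{w(\x)} . \]
Then $u_i=s\lambda_{i,s}$. As all cross terms in $\|{\bf u}\|^2$ are non-positive,
\begin{equation}\label{eq:key}
\lambda_{i,s}^2\leq\|{\bf u}\|^2\leq\sum_{\x\in C:\,x_i=s}\frac{\|\x\|^2}{w(\x)^2}=\lambda_{i,s},
\end{equation}
so $\lambda_{i,s}\leq 1$. A non-zero word $\x$ contributes $1/w(\x)$ to exactly $w(\x)$ of the $2n$ numbers $\lambda_{i,s}$. Hence
\begin{equation}\label{eq:count}
|C\setminus\{{\bf 0}\}|=\sum_{i,s}\lambda_{i,s}\leq 2n. \;\;\;\Box
\end{equation}

Since $\frac12+\sqrt{2d+\frac14}>1$, Theorem~\ref{th:Plotkin} implies (\ref{eq:old}), and so it contains all of \cite[Thm.~2]{Tol}.

\section{Constructions based on Hadamard and \\ conference matrices}
This section shows that $2n+1$ is attained for infinitely many $n$; it plays no part in the proof above. Consider an $n\times n$ matrix with pairwise orthogonal rows. It is a Hadamard matrix if all its entries are $\pm1$. It is a conference matrix if $n\geq2$, its diagonal is zero, and its other entries are $\pm1$. The next theorem is proved in Appendix~A.
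\begin{theo}\label{th:exact}
We have $T(n,n)=2n+1$ if and only if there is a Hadamard matrix of order $n$. If there is a conference matrix but no Hadamard matrix of order $n$, then $T(n,n)=2n$.
\end{theo}
The code that we obtain from a Hadamard matrix is an instance of the construction in \cite{BG,BGR}.

The order of a Hadamard matrix is $1$, $2$ or a multiple of $4$. For a prime power $q$, Paley's constructions give a Hadamard matrix of order $q+1$ if $q\equiv3 \pmod 4$, and a conference matrix of order $q+1$ if $q\equiv1\pmod 4$ \cite[Ch.~2]{McWSl}. Combining these facts with Theorem~\ref{th:exact} gives the following values.
\begin{cor}\label{cor:paley}
If $n-1$ is an odd prime power, then
\[ T(n,n)=\left\{\begin{array}{ll} 2n+1 & \mbox{ if } n\equiv 0 \pmod 4,\\ 2n & \mbox{ if } n\equiv 2\pmod 4.\end{array}\right. \]
\end{cor}

\section{Comparison with the earlier proof and bound}
For $d>n$, both proofs are Plotkin's averaging argument. In \cite[App.~A]{Tol}, the sum of all distances is expressed in the frequencies of the three symbols in each position, and the resulting quadratic form is estimated. Here Proposition~\ref{prop:ip} reduces that calculation to one line.

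For $d=n$, the proofs are different. The one in \cite{Tol} keeps a remainder term from the first calculation, and uses it to find a position in which at most $\sqrt M$ words are zero. It then shortens the code in that position, applies the case $d>n$ to two of the three shortened codes, and solves a quadratic inequality in $\sqrt M$. These steps are replaced by (\ref{eq:key}) and (\ref{eq:count}), which do not depend on the case $d>n$.

One can also map a ternary code isometrically to a binary code of length $2n$, as in \cite[Prop.~2]{Tol}, and quote the bounds for binary codes. This yields $d/(d-n)$ for $d>n$, but only $4n$ for $d=n$, which does not suffice for (\ref{eq:old}).

Table~\ref{tab:1} compares the two bounds for $d=n$ with the exact values from Corollary~\ref{cor:paley}.
\begin{table}[h]
\centering
\begin{tabular}{l|rrrrrr}
$n$ & 4 & 6 & 8 & 10 & 12 & 14\\ \hline
Bound (\ref{eq:old}), rounded down & 11 & 16 & 20 & 25 & 29 & 33\\
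Theorem~\ref{th:Plotkin} & 9 & 13 & 17 & 21 & 25 & 29\\
$T(n,n)$ & 9 & 12 & 17 & 20 & 25 & 28
\end{tabular}
\caption{Upper bounds on $T(n,n)$ and exact values.}
\label{tab:1}
\end{table}

\section*{Appendix A: Proof of Theorem~\ref{th:exact}}
Let $C$ be an $(n,n)$-code with $2n+1$ words. By (\ref{eq:count}), $C$ contains ${\bf 0}$, and each $\lambda_{i,s}$ equals $1$. Every non-zero word has $w(\x)=d_1(\x,{\bf 0})\geq n$, so it lies in $\{-1,1\}^n$. Hence $\lambda_{1,1}=1$ says that exactly $n$ words start with $1$. For $i=s=1$, equality holds throughout (\ref{eq:key}), so all cross terms vanish. These $n$ words are thus pairwise orthogonal, and they are the rows of a Hadamard matrix.

Conversely, given a Hadamard matrix of order $n$, take its rows, their negatives, and ${\bf 0}$. Any two of these $2n+1$ words have no common zero and have inner product $0$ or $-n$. By Proposition~\ref{prop:ip}, their distance is at least $n$. Together with Theorem~\ref{th:Plotkin}, this gives $T(n,n)=2n+1$.

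Finally, given a conference matrix of order $n$, take its rows and their negatives. Two words that come from different rows are orthogonal and have no common zero, so their distance is $n$. A row and its negative are at distance $2(n-1)\geq n$. Hence $T(n,n)\geq 2n$. If there is no Hadamard matrix of order $n$, then Theorem~\ref{th:Plotkin} and the first paragraph give $T(n,n)\leq 2n$. $\;\;\;\Box$

\end{document}
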